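# Consistency of Normalized Lévy Random Fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A nonnegative Lévy random field divided by its total mass is a prior for an unknown distribution. We ask which of these priors learn the distribution that generated the data. The answer depends on $G_s(t)=t\psi_s'(t)$, where $\psi_s$ is the Laplace exponent at location $s$. Suppose that the space is compact and that $G_s$ is continuous in $s$ and uniformly regularly varying, with index below one and a nondecreasing slowly varying factor. Then the posterior is consistent at every distribution, for every continuous choice of scale function, if and only if the index is zero and $G_s$ never exceeds its limit at infinity. In particular, a field with the small jumps of a gamma field can converge to a wrong answer, which we locate by a one-dimensional variational problem. For homogeneous fields and diffuse sampling distributions we give a necessary and sufficient condition that needs no regularity. For self-decomposable fields of finite total shape we show that the posterior is within $O(1/n)$ of the Bayesian bootstrap, uniformly over samples.

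## 1 Introduction and Overview

The Dirichlet process (Ferguson, 1973) is a normalized gamma random field, and its posterior converges to the sampling distribution whatever that distribution may be. Wolpert and Ickstadt (1998) showed how to simulate general inhomogeneous Lévy random fields, and proposed normalizing them to obtain more expressive priors. They suggested a varying scale to express varying precision, and stable fields for robustness; their other examples were the beta and simple homogeneous fields. Such priors are now called normalized random measures with independent increments (Regazzini et al., 2003).

It is natural to ask which of them can replace the Dirichlet process without giving up its consistency. The existing results, reviewed in section 5, suggest that the small jumps decide the matter: stable-like small jumps are inconsistent for continuous data, and gamma-like small jumps are safe.

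We show that the second half of this picture is false, and replace it by a necessary and sufficient condition. Under the regular variation assumption (R) of section 4, consistency at all distributions and for all continuous scale functions requires two things: the index must be zero, and the function $G_s$ must not *overshoot* its limit. Together they suffice. The second requirement involves jumps of every size. It gives sharp parameter thresholds for the beta and simple homogeneous fields, and it fails for some priors arbitrarily close to the Dirichlet process.

Section 2 reduces the posterior, for any Lévy measure, to a single scalar. Section 3 treats gamma and other self-decomposable fields at finite sample sizes. Section 4 gives the criterion, the limits of inconsistent posteriors, and a separate criterion for arbitrary homogeneous fields. Earlier work is compared in section 5, and section 6 concludes. Three appendices contain the longer proofs.

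## 2 Normalized Fields and Their Posteriors

### 2.1 *The Prior*

Let $\Pi$ be a diffuse probability measure with full support on a compact metric space $\mathcal S$. For each $s$ let $\rho_s$ be a nonzero measure on $(0,\infty)$ with $\int(1\wedge u)\rho_s(du)<\infty$. Suppose that $\nu(du\,ds)=\rho_s(du)\Pi(ds)$ has infinite mass and integrates $1\wedge u$.

If $H$ is a Poisson measure with mean $\nu$, the Lévy random field $X[f]=\iint uf(s)H(du\,ds)$ has finite positive total mass. Our prior is the law of $P=X/X(\mathcal S)$. It is *homogeneous* if $\rho_s$ does not depend on $s$. Put

$$\psi_s(t)=\int(1-e^{-tu})\rho_s(du),\qquad \Psi(t)=\int\psi_s(t)\Pi(ds),\qquad G_s(t)=t\psi_s'(t),$$

and, for integers $k\ge1$,

$$g_{s,k}(t)=\frac1{\Gamma(k)}\int(tu)^ke^{-tu}\rho_s(du),\qquad e_{s,k}(t)=k-\frac{t\,g_{s,k}'(t)}{g_{s,k}(t)}.$$

Note that $g_{s,1}=G_s\le\psi_s$. If $\rho_s(du)=r(u,s)\,du/u$, then

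$$G_s(t)=\int_0^\infty e^{-w}\,r(w/t,s)\,dw. \tag{1}$$

### 2.2 *The Posterior*

Let the sample $x_1,\dots,x_n$ have empirical distribution $P_n$ and distinct values $s_1,\dots,s_K$, with multiplicities $n_1,\dots,n_K$. Set

$$L_n(t)=e^{-\Psi(t)}\prod_{j=1}^Kg_{s_j,n_j}(t),\qquad Z_n=\int_0^\infty L_n(t)\,\frac{dt}t .$$

We consider only samples with $Z_n<\infty$. James et al. (2009, Theorem 1) describe the posterior as follows. Draw $U$ from the density $L_n(t)/(tZ_n)$. Given $U=t$, set

$$X=X^*+\sum_jJ_j\delta_{s_j}. \tag{2}$$

Here $X^*$ is a Lévy field with Lévy measure $e^{-tu}\nu(du\,ds)$, the law of $J_j$ is proportional to $u^{n_j}e^{-tu}\rho_{s_j}(du)$, and all terms are independent. We always use this version of the posterior. From now on $\Pr$ and $E$ refer to it, with the sample held fixed.

Suppose that the observations are independent draws from $P_0$. The posterior *concentrates on* a compact set of probability measures if, for almost every data sequence, the posterior probability of each weak neighborhood of that set tends to one. It is *consistent at* $P_0$ if it concentrates on $\{P_0\}$.

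### 2.3 *The Key Idea*

Consider the rescaled field $W=UX$. Given $U=t$, its mean is

$$m_t(ds)=G_s(t)\Pi(ds)+\sum_je_{s_j,n_j}(t)\,\delta_{s_j}(ds). \tag{3}$$

We call the second term its *data part*.

**Lemma 1** *For every Lévy measure and every sample, $W(\mathcal S)$ has the $\mathrm{Ga}(n,1)$ distribution and is independent of $P$. For Borel $f$ with $|f|\le1$,*

$$E\big(P[f]-m_U[f]/n\big)^2\le4/n .$$

*Proof.* Given $U=t$, the law of $X^*$ has density $e^{\Psi(t)-tX^*(\mathcal S)}$ with respect to the prior law of the field. The joint density of $(U,X^*,J_1,\dots,J_K)$ therefore depends on $t$ only through $t^{n-1}e^{-tX(\mathcal S)}$. This proves the first assertion.

Given $U$, the field $W$ has independent increments, so $\mathrm{Var}(W[f]\mid U)\le\mathrm{Var}(W(\mathcal S)\mid U)$. Hence

$$E(W[f]-m_U[f])^2\le\mathrm{Var}\,W(\mathcal S)=n .$$

Finally, $P[f]-W[f]/n=P[f]\,(1-W(\mathcal S)/n)$ has mean square at most $1/n$. $\square$

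So the posterior lies close to the curve $t\mapsto m_t/n$, and it remains to find $U$. Each untied observation $x$ multiplies the density of $U$ by $G_x(t)$. If these functions increase, the data drive $U$ to infinity, where only small jumps matter. If they rise above their limits, the data can trap $U$ at a finite value. The weights $e_{x,1}(U)$ then need not approach one.

## 3 Example: Gamma and Other Self-Decomposable Fields

Call the field *self-decomposable* if $\rho_s(du)=r(u,s)\,du/u$ with $r$ nonincreasing in $u$. Its *total shape* is $\bar\alpha=\int r(0+,s)\Pi(ds)\le\infty$. The inhomogeneous gamma field, with $r(u,s)=\alpha(s)e^{-u/\beta(s)}$, is the main example.

Let $q_n=E\,P(\mathcal S\setminus\{s_1,\dots,s_K\})$ be the predictive probability of a new value. Let $B=\sum_j\gamma_j\delta_{s_j}/\sum_j\gamma_j$, with independent $\gamma_j\sim\mathrm{Ga}(n_j,1)$, be the Bayesian bootstrap (Rubin, 1981). Write $\|P-B\|=\sup_A|P(A)-B(A)|$.

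**Theorem 1** *For a self-decomposable field and any sample, there is a coupling of the posterior with the Bayesian bootstrap such that*

$$q_n\le E\|P-B\|\le3q_n+e^{-n/6}.$$

*The lower bound holds for every coupling, and $q_n\le\bar\alpha/n$.*

*Proof.* The lower bound holds because $B$ charges only observed values.

Given $U=t$, the weight $w_j=tJ_j$ has density proportional to $w^{n_j-1}e^{-w}r(w/t,s_j)$, so it is stochastically smaller than $\gamma_j$. Apply the two quantile functions to a common uniform variable, using independent uniforms that are also independent of $U$. Then $w_j\le\gamma_j$ for all $j$.

Put $N=UX^*(\mathcal S)$, $\gamma=\sum\gamma_j$ and $\Delta=\gamma-\sum w_j\ge0$. Lemma 1 gives $EN=nq_n$. Since $W(\mathcal S)$ and $\gamma$ both have mean $n$, also $E\Delta=nq_n$. Both $P$ and $B$ dominate $\sum w_j\delta_{s_j}/\max(W(\mathcal S),\gamma)$, so

$$\|P-B\|\le\max\Big(\frac N{W(\mathcal S)},\frac\Delta\gamma\Big)\le\frac N{W(\mathcal S)}+\frac{2\Delta}n+1\{\gamma<n/2\}.$$

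Take expectations, and use Chernoff's bound for the last term. Finally, $nq_n=E\int G_s(U)\Pi(ds)\le\bar\alpha$ by (1). $\square$

When $\bar\alpha<\infty$ the error is $o(n^{-1/2})$. The Bernstein–von Mises theorem for the Bayesian bootstrap (Lo, 1987; Præstgaard and Wellner, 1993) then transfers to $P$, for uniformly bounded classes of functions. For gamma fields the bound does not involve $\beta(s)$. In this sense no choice of scale function makes the prior worth more than a fixed multiple of $\bar\alpha$ observations.

## 4 Inhomogeneous Lévy Random Fields

We now drop monotonicity and assume regular variation instead.

**(R)** The function $\psi_s(t)$ is continuous on $\mathcal S\times[0,\infty)$, and

$$\frac{G_s(t)}{t^{\xi(s)}\ell(t)}\to c(s)\quad\text{uniformly in }s\text{ as }t\to\infty .$$

Here $\xi:\mathcal S\to[0,1)$ and $c:\mathcal S\to(0,\infty)$ are continuous. Either $\ell\equiv1$, or $\ell\ge1$ is nondecreasing, unbounded and slowly varying.

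Under (R), $Z_n$ is finite for every sample (Appendix 1). The field is of *gamma type* if $\xi\equiv0$ and $\ell\equiv1$, in which case $G_s(\infty)=c(s)$. Some statements also use a decay rate for the large jumps.

**(T)** The limit $b(s)=-\lim_{u\to\infty}u^{-1}\log\rho_s((u,u+1])$ exists. Either $b\equiv\infty$, or $b$ is bounded and the convergence is uniform in $s$.

**Theorem 2** *Under (R) the following are equivalent.*

1. *$\xi\equiv0$, and $G_s(t)\le G_s(\infty)$ for all $s\in\mathcal S$ and $t>0$.*
2. *For every continuous $\beta:\mathcal S\to(0,\infty)$, the prior obtained by normalizing $\beta(s)X(ds)$ is consistent at every $P_0$.*

*Suppose in addition that one of the following holds:*

- *(N1) there is no $t>0$ with $G_s'(t)=0$ for all $s$;*
- *(N2) condition (T) holds with $b$ bounded and not identically zero.*

*Then 1 is also equivalent to consistency, at every $P_0$, of the single prior $X/X(\mathcal S)$.*

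Some condition like (N1) or (N2) is needed for the last assertion, as the beta example below shows.

The next theorem says where the posterior goes. Write $P_0=P_c+P_d$, with $P_c$ diffuse and $P_d=\sum_ap_a\delta_a$. For a field of gamma type and $0<t<\infty$, define

$$\Phi(t)=\int\log\frac{G_x(t)}{c(x)}\,P_c(dx)+\sum_ap_a\log\frac t{t+b(a)},$$

$$Q_t(dx)=e_{x,1}(t)\,P_c(dx)+\sum_a\frac{t\,p_a}{t+b(a)}\,\delta_a(dx).$$

Put $\Phi(\infty)=0$ and $Q_\infty=P_0$. Where $\Phi$ is finite, $t\Phi'(t)=1-Q_t(\mathcal S)$, so $Q_t$ is a probability measure at each maximizer of $\Phi$.

**Theorem 3** *Assume (R).*

*(a) If $P_c=0$, the posterior is consistent at $P_0$.*

*(b) If $\bar\xi=\int\xi\,dP_c>0$, the posterior concentrates on the measures $P_0-\xi P_c+\bar\xi R$, where $R$ ranges over the limit points, as $t\to\infty$, of the probability measures $R_t(ds)\propto c(s)t^{\xi(s)}\Pi(ds)$. Each such $R$ is carried by the set where $\xi$ is largest.*

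*(c) Let the field be of gamma type and $P_c\ne0$. If $P_d\neq0$, assume (T). Then the posterior concentrates on*

$$\{Q_t:\ t\text{ maximizes }\Phi\text{ over }(0,\infty]\}.$$

Both theorems are proved in Appendix 2.

### 4.1 *Examples: Stable, Beta, Simple Homogeneous and Perturbed Gamma Fields*

Let $\alpha(s)$ and $\beta(s)$ be positive and continuous, and let $\xi(s)\in(0,1)$ be continuous. All the fields below satisfy (R). For those of gamma type with $r$ smooth at zero, (1) gives

$$G_s(t)=r(0,s)+\frac{\partial_ur(0,s)}t+O(t^{-2}),$$

so a positive slope at the origin forces an overshoot.

**Stable fields.** Here $r=\alpha\xi u^{-\xi}$ and $G_s(t)=\alpha\xi\,\Gamma(1-\xi)\,t^\xi$. If $\xi$ has a unique maximum at $s^*$, the posterior under a diffuse $P_0$ concentrates on

$$(1-\xi(x))P_0(dx)+\bar\xi\,\delta_{s^*}(dx).$$

It creates an atom at $s^*$, even if no observation ever falls near that point.

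**Simple homogeneous fields** (Ferguson and Phadia, 1979). Here

$$r=\frac{\alpha ue^{-\beta u}}{1-e^{-u}}=\alpha e^{-(\beta-1/2)u}\,\frac{u/2}{\sinh(u/2)}.$$

This decreases in $u$ when $\beta\ge\frac12$, and has positive slope at zero otherwise. Condition (N2) holds with $b=\beta$. So *the posterior is consistent at every $P_0$ if and only if $\beta(s)\ge\frac12$ everywhere.*

**Beta fields** (Hjort, 1990). Here $r=\alpha\beta(1-u)^{\beta-1}$ on $(0,1)$, and $G_s$ overshoots exactly when $\beta(s)<1$. The quantity $e_{s,1}(t)/t$ is the mean of the density proportional to $e^{-tu}(1-u)^{\beta(s)-1}$, which strictly decreases in $\beta(s)$. Thus (N1) holds unless $\beta$ is constant.

For constant $\beta$, Theorem 3 gives consistency. Indeed $b\equiv\infty$, so any atom of $P_0$ makes $\infty$ the only maximizer of $\Phi$. For diffuse $P_0$, a finite maximizer is a stationary point of every $G_s$, and so $Q_t=P_0$ there. Hence *the posterior is consistent at every $P_0$ if and only if $\beta(s)\ge1$ everywhere or $\beta$ is constant.*

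**Perturbed gamma fields.** Take the homogeneous measure $\rho(du)=(u^{-1}+\lambda)e^{-u}du$, for which $b=1$. With $z=t/(1+t)$ we have $G(t)=z\{1+\lambda(1-z)\}$, which overshoots exactly when $\lambda>1$. By Theorem 3 the prior is consistent at every discrete and every diffuse $P_0$.

Now let $P_0$ have one atom, of mass $p<1$, and be diffuse otherwise. Then

$$\Phi=\log z+(1-p)\log\{1+\lambda(1-z)\}$$

is strictly concave in $z$. The posterior mass of the atom converges to

$$p\,\min\Big\{1,\ \frac{1+\lambda}{\lambda(2-p)}\Big\}.$$

For $\lambda=3$, an atom of mass $1/3$ is estimated, with growing certainty, to have mass $4/15$.

The perturbation can be as small as we like. If $\rho(du)=u^{-1}e^{-u}du+\epsilon\delta_{u_0}(du)$ with $u_0<\epsilon/3$, then $G(1/u_0)>1$ and (N2) holds. This prior is within total variation distance $\epsilon$ of a Dirichlet process, and it is inconsistent at some $P_0$.

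### 4.2 *Homogeneous Fields with Arbitrary Lévy Measure*

For homogeneous fields and continuous data, (R) can be removed altogether. We drop the subscript $s$.

**Theorem 4** *Let $\rho$ be any infinite measure with $\int(1\wedge u)\rho(du)<\infty$, and let $t_n$ maximize $n\log G(t)-\psi(t)$. The posterior is consistent at a diffuse $P_0\ne\Pi$ if and only if*

$$G(t_n)/n\to0 .$$

*For this it is necessary that $G(t)=o(\psi(t))$, and sufficient that $G(t)\log\psi(t)=o(\psi(t))$, as $t\to\infty$. The necessary condition is not sufficient.*

The condition $G=o(\psi)$ says that $\psi$ is slowly varying. The proof is in Appendix 3.

## 5 Comparisons with Other Results

### 5.1 *Species Sampling Priors*

James (2008) and Jang et al. (2010) showed that Pitman–Yor priors with positive index are inconsistent for continuous data. De Blasi et al. (2013) found the posterior limits of Gibbs-type priors, and Franssen and van der Vaart (2022) proved Bernstein–von Mises theorems in the Pitman–Yor case. For stable fields of constant index, Theorem 3(a,b) reduces to these known limits.

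Jang et al. also characterized consistency of species sampling priors, under side conditions, through their predictive probabilities. Theorem 4 turns a condition of that kind into an explicit one on the Lévy measure. Inhomogeneous fields are not species sampling models in general.

### 5.2 *Results of Zhang and Hu*

The closest work is Zhang and Hu (2022). They study consistency of normalized random measures, including inhomogeneous gamma fields, and prove a Bernstein–von Mises theorem for the normalized generalized gamma process. Their assumption is, in our notation, that the functions $e_{s,k}(t)$ increase in $t$ and stay at or below $k$. This makes $G_s$ nondecreasing, so it excludes overshoot from the start.

Theorems 2 and 3(c) cover the nonmonotone case, where the answer changes. In the monotone case Theorem 1 adds a finite-sample bound, and a Bernstein–von Mises theorem whenever the total shape is finite.

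### 5.3 *Dirichlet Mixtures and Neutral to the Right Priors*

Freedman and Diaconis (1983) showed that mixtures of Dirichlet priors can be inconsistent when the total mass of the parameter is unbounded. Our first perturbed gamma field is a mixture of this kind, with parameter $\Pi$ plus a Poisson number of unit atoms. Theorem 2 identifies when such failures occur among Lévy fields.

For neutral to the right priors, Kim and Lee (2001) gave consistency conditions whose decisive part concerns small jumps, and beta processes satisfy them. Normalization behaves differently because it leaves the overall scale of the field unidentified, so the data can select it.

## 6 Conclusions

Among fields satisfying (R), those that can replace the Dirichlet process under every continuous scale function are exactly those of index zero without overshoot. The condition can be checked from a single Laplace transform. In the gamma, beta and simple homogeneous families, the fields that satisfy it are self-decomposable, and their posteriors agree with the Bayesian bootstrap to order $1/n$.

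Our results concern observations drawn directly from $P$, not kernel mixtures. We do not give an explicit criterion for all inhomogeneous fields outside (R). When $\Phi$ has several maximizers, Theorem 3(c) does not say how the posterior divides its mass among them.

## Appendix 1: Estimates for the Posterior Weights

Assume (R). Constants $C$ may change from line to line, but do not depend on $s$, $k$ or $n$.

Since $\psi_s$ is concave and $\psi_s'$ is convex, $G_s(t)$ and $G_s'(t)$ are jointly continuous for $t>0$. Also $\sup_sG_s(t)\to0$ as $t\to0$. Consequently $G_s$ is uniformly bounded on $(0,1]$, and

$$C^{-1}\tau^{\xi(s)}\ell(\tau)\le G_s(\tau)\le C\tau^{\xi(s)}\ell(\tau),\qquad\tau\ge1. \tag{4}$$

**Lemma 2** *Let $\eta>0$. There are positive constants $M,\kappa,C$ such that the following hold for all $s$ and $k$.*

*(a) $g_{s,k}(t)\le2\sqrt k\,G_s(t/k)$ for all $t>0$.*

*(b) $g_{s,k}(t)\ge\kappa e^{-\eta k}G_s(t/k)$ for $t\ge Mk$.*

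*(c) $|e_{s,k}(t)-k|\le\eta k+C$ for $t\ge Mk$, and $|e_{s,1}(t)-1+\xi(s)|\le\eta$ for $t\ge M$.*

*(d) Let $I\subset(0,\infty)$ be a compact interval, on which $C$ may depend, and assume (T). If $b$ is bounded, then for $t\in I$*

$$\Big|\log g_{s,k}(t)-k\log\frac t{t+b(s)}\Big|+\Big|e_{s,k}(t)-\frac{kt}{t+b(s)}\Big|\le\eta k+C .$$

*If $b\equiv\infty$, then for each $s$, $k^{-1}\log g_{s,k}(t)\to-\infty$ uniformly on $I$.*

*Proof.* Put $\tau=t/k$. Let $Y=\tau J$, where $J$ has law proportional to $ue^{-\tau u}\rho_s(du)$. Substitution gives

$$g_{s,k}(t)=a_k\,G_s(\tau)\,E\big(Ye^{1-Y}\big)^{k-1},\qquad a_k=\frac{k^ke^{1-k}}{\Gamma(k)}\in[1,2\sqrt k].$$

Since $ye^{1-y}\le1$, this proves (a).

Next, $Ee^{-\lambda Y}=G_s((1+\lambda)\tau)/\{(1+\lambda)G_s(\tau)\}$. If $\tau\to\infty$ and $s\to s_0$, this tends to $(1+\lambda)^{\xi(s_0)-1}$, so $Y$ converges in law to $\mathrm{Ga}(1-\xi(s_0),1)$. By compactness of $\mathcal S$, the probability that $Ye^{1-Y}>e^{-\eta}$ is bounded below for large $\tau$, uniformly in $s$. This proves (b).

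Write $g=g_{s,k}$. The function $\log g(t)-k\log t$ is convex, with derivative $-e_{s,k}(t)/t$. So for $0<h\le\frac12$,

$$k\log(1+h)-\log\frac{g(t+th)}{g(t)}\ \le\ h\,e_{s,k}(t)\ \le\ -k\log(1-h)+\log\frac{g(t-th)}{g(t)}. \tag{5}$$

Given $\eta'>0$, parts (a) and (b) and the bounds (4) show that both log ratios are at most $\eta'k+C$ when $t/k$ is large. For $k=1$ they converge uniformly to $\xi(s)\log(1\pm h)$. Choosing first $h$ and then $\eta'$ small proves (c).

For (d), fix a small $\eta'>0$ and write $b=b(s)$. For integers $m\ge m_0$, the mass $\rho_s((m,m+1])$ lies between $e^{-(b+\eta')m}$ and $e^{-(b-\eta')m}$. Compare the contribution of $(m,m+1]$ to the integral below with Lebesgue integrals over $(m-1,m]$ and $(m+1,m+2]$. Summing over $m$ gives

$$\frac{C^{-1}\,k!}{(t+b+\eta')^{k+1}}\le\int u^ke^{-tu}\rho_s(du)\le\frac{C\,k!}{(t+b-\eta')^{k+1}} .$$

The range $u\le m_0$ contributes at most $Cm_0^k$ to these integrals, which is negligible for large $k$. Bounded $k$ is absorbed in $C$.

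This proves the estimate for $\log g$. Applying it on a larger interval and using (5) gives the estimate for $e_{s,k}$. If $b\equiv\infty$, the upper bound holds at each $s$ with any finite number in place of $b$. $\square$

Part (a) gives

$$\int_0^Tg_{s,k}(t)\,\frac{dt}t\le2\sqrt k\,\psi_s(T), \tag{6}$$

so $L_n(t)/t$ is integrable at zero. It is also integrable at infinity. If $\xi\not\equiv0$, then $\Psi$ grows at least like a power of $t$, while each $g_{s,k}$ grows at most polynomially. If $\xi\equiv0$, then for fixed $k$ and $t\ge1$, $g_{s,k}(t)$ is at most a constant times $t\Psi'(t)\le\Psi(t)$. So $L_n(t)/t$ is at most a constant times $\Psi^{K-1}e^{-\Psi}\Psi'$. In both cases $Z_n<\infty$.

## Appendix 2: Proofs of Theorems 2 and 3

Call the index $j$ *atomic* if $s_j$ is an atom of $P_0$. Fix a data sequence with the following almost sure properties:

- Every nonatomic $j$ has $n_j=1$, and $n^{-1}\sum_{\text{nonatomic}}\delta_{s_j}\to P_c$ weakly.
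- $n^{-1}\sum_{\text{atomic}}n_j\delta_{s_j}\to P_d$ in total variation.
- The number of atomic $j$ is $o(n)$.

The last property gives $\prod_{\text{atomic}}C\sqrt{n_j}=e^{o(n)}$ for any $C$, since $\log(C\sqrt k)\le\eta k+C_\eta$ for every $\eta>0$.

Throughout, $f$ is continuous with $|f|\le1$. By Lemma 2(c), for each $\epsilon>0$ there is an $M$ such that

$$\limsup_n\ \sup_{t\ge Mn}\Big|\frac1n\sum_je_{s_j,n_j}(t)f(s_j)-(P_0-\xi P_c)[f]\Big|\le\epsilon . \tag{7}$$

**Lemma 3** *Let $0<\epsilon<1$, $\delta=\epsilon^2/10$ and $t_0\ge0$. Suppose either that $P_c=0$, or that $\xi\equiv0$ and $G_s(t)\le e^\delta G_s(\infty)$ for all $s$ and all $t>t_0/2$. Then*

$$\Pr\big(|P[f]-P_0[f]|>3\epsilon,\ U>t_0\big)\to0 .$$

*Proof.* Choose $M\ge1$ so large that (7) holds, Lemma 2(b) holds with $\eta=\delta$, and $G_s(t)\ge e^{-\delta}c(s)t^{\xi(s)}\ell(t)$ for $t\ge M$.

*The event $U\ge Mn$.* Here $\xi P_c=0$. By (7), the data part of $m_U/n$ integrates $f$ to within $\epsilon+o(1)$ of $P_0[f]$, and has mass at least $1-\epsilon-o(1)$. By Lemma 1, $m_U(\mathcal S)/n\to1$ in probability, so the remaining part has mass at most $\epsilon+o_P(1)$. Another application of Lemma 1 gives $|P[f]-P_0[f]|\le2\epsilon+o_P(1)$ on this event.

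*The event $t_0<U<Mn$.* Put

$$A_j=c(s_j)\,(n/n_j)^{\xi(s_j)}\,\ell(n/n_j),\qquad A=\prod_jA_j .$$

For $t\in[Mn,2Mn]$, the factor $g_{s_j,n_j}(t)$ is at least $e^{-\delta}A_j$ if $j$ is nonatomic. It is at least $\kappa e^{-\delta}e^{-\delta n_j}A_j$ if $j$ is atomic. Since $\Psi(2Mn)=o(n)$,

$$Z_n\ge A\,e^{-\delta n-o(n)}. \tag{8}$$

For $t_0/2<t\le2Mn$, an atomic factor is at most $C\sqrt{n_j}A_j$, by Lemma 2(a) and (4). For large $n$, a nonatomic factor is at most $e^\delta A_j$. When $\ell\equiv1$ this is our hypothesis. Otherwise it follows from (R), because $\ell$ is nondecreasing, unbounded and slowly varying.

Let $\theta=\pm\epsilon/2$ and $h=1-\theta f$, so that $\frac12<h<\frac32$. For any interval $I$, the representation (2) gives

$$Z_n\,E\big[e^{\theta W[f]};U\in I\big]=\prod_{i=1}^n\frac1{h(x_i)}\int_I e^{-\int\psi_s(th(s))\Pi(ds)}\prod_jg_{s_j,n_j}\big(th(s_j)\big)\,\frac{dt}t .$$

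Take $I=(t_0,Mn)$. Bound the exponential by one and the factors with $j\ge2$ as above, and integrate the factor $j=1$ by (6). The integral is then at most $Ae^{\delta n+o(n)}$. Using (8) and the inequality $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$, we obtain

$$E\big[e^{\theta(W[f]-nP_n[f])};U\in I\big]\le e^{n(\theta^2+2\delta+o(1))}.$$

Markov's inequality, applied with both signs of $\theta$, gives

$$\Pr\big(|W[f]/n-P_n[f]|>\epsilon,\ U\in I\big)\le2e^{-n(\epsilon^2/4-2\delta-o(1))}\to0 .$$

Since $W[f]/n-P[f]\to0$ in probability and $P_n[f]\to P_0[f]$, the lemma follows. $\square$

**Proof of Theorem 3(a).** Apply Lemma 3 with $t_0=0$.

**Proof of Theorem 3(b).** We have $\sum_j\xi(s_j)=\bar\xi n+o(n)$. Fix $M$. By Lemma 2(a), (4) and (6),

$$\int_0^{Mn}L_n(t)\,\frac{dt}t\le n^{\bar\xi n+o(n)} .$$

Choose $\gamma$ with $1<\gamma<1/\max\xi$. On $[n^\gamma,2n^\gamma]$ we have $\Psi(t)=o(n)$. On the same interval, Lemma 2(b) and (4) give $g_{s,k}(t)\ge C^{-k}t^{\xi(s)}$ for $k\le n$ and large $n$. Hence $Z_n\ge n^{\gamma\bar\xi n-o(n)}$, and so $U/n\to\infty$ in probability.

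By (7), the data part of $m_U/n$ converges to $P_0-\xi P_c$. By Lemma 1, the mass of the remaining part converges to $\bar\xi$. By (R), that part, once normalized, is within $o_P(1)$ of $R_U$ in total variation. Lemma 1 now gives the stated limit. Because $\xi$ is continuous and $\Pi$ has full support, $R_t$ concentrates near the maximizers of $\xi$. $\square$

**Proof of Theorem 3(c).** Here $A=\prod_jc(s_j)$. Since $P_c\neq0$, $\Phi(t)\to-\infty$ as $t\to0$. The set $\mathcal T$ of maximizers is therefore a nonempty compact subset of $(0,\infty]$.

On any compact interval $[t_1,t_2]\subset(0,\infty)$,

$$n^{-1}\log\{L_n(t)/A\}\to\Phi(t)\quad\text{uniformly}. \tag{9}$$

For the nonatomic factors this follows from weak convergence and joint continuity. For the atomic ones it follows from Lemma 2(d). If $b\equiv\infty$ and $P_d\ne0$, the limit is $-\infty$: apply Lemma 2(d) to one atom and Lemma 2(a) to the others. Whenever $\Phi$ is finite, the same facts give

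$$m_t[f]/n\to Q_t[f]\quad\text{uniformly on }[t_1,t_2]. \tag{10}$$

The derivation of (8) applies for every $\delta>0$. Together with (9), it yields

$$Z_n\ge A\exp\{n\max\Phi-o(n)\},\qquad\max\Phi\ge0. \tag{11}$$

*Small $U$.* Choose $t_1$ so that $G_s(t)\le c(s)/e$ for all $s$ and all $t\le t_1$. By Lemma 2(a) and (6),

$$\int_0^{t_1}L_n(t)\,\frac{dt}t\le A\exp\{-nP_c(\mathcal S)+o(n)\}.$$

So $\Pr(U<t_1)\to0$ by (11).

*Large $U$.* Given $\delta>0$, choose $t_2>t_1$ so that $G_s(t)\le e^\delta c(s)$ for all $s$ and all $t>t_2/2$. Since $\Psi(t)\sim\Pi[c]\log t$, the function $e^{-\Psi(t)}/t$ is integrable at infinity. Thus

$$\int_{t_2}^\infty L_n(t)\,\frac{dt}t\le Ae^{\delta n+o(n)}.$$

If $\infty\notin\mathcal T$, take $\delta<\max\Phi$; then $\Pr(U>t_2)\to0$. If $\infty\in\mathcal T$, take $\delta=\epsilon^2/10$. Lemma 3 then shows that, on $\{U>t_2\}$, $P[f]$ is within $3\epsilon$ of $Q_\infty[f]$, except with vanishing probability.

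*Intermediate $U$.* By (9) and (11), any compact subset of $[t_1,t_2]$ disjoint from $\mathcal T$ has vanishing probability. On the rest of $[t_1,t_2]$, (10) and Lemma 1 give $P[f]-Q_U[f]\to0$ in probability, and $Q_t[f]$ is continuous in $t$.

These conclusions hold simultaneously for any finite set of test functions, which proves the claim. $\square$

**Proof of Theorem 2.** Multiplying $X$ by $\beta$ replaces $G_s(t)$ by $G_s(\beta(s)t)$. This preserves (R), and it preserves the truth or falsity of statement 1. If statement 1 holds, Lemma 3 with $t_0=0$ gives consistency at every $P_0$. So 1 implies 2, and in particular it implies consistency of $X/X(\mathcal S)$.

Suppose next that $\xi\not\equiv0$, and let $\mathcal S^*$ be the set where $\xi$ is largest. Take $P_0=p\Pi$ with $p$ positive and continuous. By Theorem 3(b), consistency requires $\xi P_0=\bar\xi R$ for some limit point $R$. This is impossible if $\Pi(\mathcal S^*)=0$. If $\Pi(\mathcal S^*)>0$, then $R$ is the normalized restriction of $c\Pi$ to $\mathcal S^*$. The equality then fails whenever $p/c$ is not almost everywhere constant on $\mathcal S^*$, and such a $p$ exists because $\Pi$ is diffuse.

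It remains to treat the case $\xi\equiv0$ with $G_{s_0}(t_0)>G_{s_0}(\infty)$ for some $s_0$ and $t_0$. The field is then of gamma type. Let $\Pi_0$ be $\Pi$ conditioned on a ball about $s_0$ on which $\log\{G_s(t_0)/c(s)\}$ is bounded below by a positive number. Choose $P_0$ as follows:

- Under (N1), take $P_0=(1-\epsilon)\Pi_0+\epsilon\Pi$.
- Under (N2), take $P_0=(1-\epsilon)\Pi_0+\epsilon\delta_a$, where $b(a)>0$.

For small $\epsilon$ we have $\Phi(t_0)>0$, so every maximizer of $\Phi$ is finite. But $Q_t\ne P_0$ for every finite $t$. In the first case this is because $e_{x,1}(t)\neq1$ on a nonempty open set, and in the second because $Q_t(\{a\})<\epsilon$. By Theorem 3(c) the posterior is inconsistent. This proves the final assertion of the theorem.

To prove that 2 implies 1, it now suffices to find a continuous $\beta$ for which the rescaled field satisfies (N1). Take two distinct points $s',s''$. The functions $G_{s'}$ and $G_{s''}$ are analytic and nonconstant, so each has at most countably many stationary points. Choose $\beta$ so that $\beta(s')/\beta(s'')$ is not a ratio of such points. $\square$

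## Appendix 3: Proof of Theorem 4

The observations are almost surely distinct. Since $G\le\psi$ and $\psi$ increases from $0$ to $\infty$, the maximizer $t_n$ exists. Use $v=\psi(t)$ as the variable of integration, so that $dv=G\,dt/t$, and set

$$\mu_n=\int_0^\infty G^ne^{-v}\,dv\le n!\,.$$

Then $Z_n=\mu_{n-1}$ is finite, and $EG(U)=\mu_n/\mu_{n-1}$.

By (3) and Lemma 1,

$$P[f]-P_n[f]-\frac{G(U)}n\big(\Pi[f]-P_n[f]\big)\to0$$

in mean square, and $G(U)/n$ is bounded in mean square. Since $P_0\ne\Pi$, consistency is equivalent to $\mu_n/\mu_{n-1}=o(n)$. The moments $\mu_n$ are log-convex, so

$$\frac{\mu_n}{\mu_{n-1}}\le\Big(\frac{\mu_{2n}}{\mu_n}\Big)^{1/n}\le\frac{\mu_{2n}}{\mu_{2n-1}} .$$

Thus consistency is equivalent to $(\mu_{2n}/\mu_n)^{1/n}=o(n)$.

Put $\Lambda(n)=n\log G(t_n)-\psi(t_n)$. Comparison with $t=1$ gives $\Lambda(n)\ge-Cn$, that is,

$$\psi(t_n)\le n\log G(t_n)+Cn. \tag{12}$$

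Since $0\le G\le\psi$, it follows that $|\log G(t_n)|=O(\log n)$.

We claim that $\log\mu_n=\Lambda(n)+O(\log n)$. For the upper bound, write

$$G^ne^{-v}=(G^{n+1}e^{-v})^{n/(n+1)}\,e^{-v/(n+1)} .$$

This gives $\mu_n\le(n+1)\exp\{n\Lambda(n+1)/(n+1)\}$. Now use $-C(n+1)\le\Lambda(n+1)\le\Lambda(n)+\log G(t_{n+1})$.

For the lower bound, note that $dG/dv=tG'(t)/G(t)\le1$. Integrating over the interval of length $G(t_n)$ to the left of $v=\psi(t_n)$ gives

$$\mu_n\ge e^{-\psi(t_n)}\int_0^{G(t_n)}(G(t_n)-y)^n\,dy=\frac{e^{\Lambda(n)}G(t_n)}{n+1}.$$

This proves the claim. By the definition of the maximizers,

$$n\log G(t_n)\le\Lambda(2n)-\Lambda(n)\le n\log G(t_{2n}).$$

So, up to factors $1+o(1)$, $(\mu_{2n}/\mu_n)^{1/n}$ lies between $G(t_n)$ and $G(t_{2n})$. This proves the criterion.

Suppose that $G(t_n)=o(n)$. For large $t$ take $n=\lceil\psi(t)\rceil$. Then $n\log G(t)-n\le\Lambda(n)\le n\log G(t_n)$, so $G(t)\le eG(t_n)=o(\psi(t))$. This is the necessary condition.

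Suppose instead that $G(t_n)\ge\epsilon n$ along a subsequence. Then $t_n\to\infty$ along it, and (12) gives $\epsilon\psi(t_n)\le G(t_n)\{\log\psi(t_n)+C\}$. This rules out $G\log\psi=o(\psi)$, which proves the sufficient condition.

Finally, let $a_m=2^{4^m}$ and $v_m=a_m\sqrt{\log a_m}$, and take

$$\rho(du)=u^{-1}e^{-u}du+\sum_{m\ge1}a_m\,\delta_{\exp(-v_m)}(du).$$

Then $\psi(t)\ge\log t$ and $G(t)\le1+\sum_ma_m\min(1,te^{-v_m})$. For $v_m/2\le\log t<v_{m+1}/2$ this gives $G(t)=O(a_m)=o(\psi(t))$, so the necessary condition holds.

Now take $n=a_m$. Evaluating at $t=e^{v_m}$ gives $\Lambda(n)\ge n\log n-v_m-O(n)$. For $\log t\le v_m-\log n$ we have $G(t)=O(n^{1/4})$, so such $t$ are not maximizers when $m$ is large. Hence $\psi(t_n)\ge v_m-\log n$, and therefore $n\log G(t_n)\ge n\log n-O(n)$. So $G(t_n)/n$ does not tend to zero, and the posterior is inconsistent. $\square$
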